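# The Neighbor Correlogram of I.I.D. Predictors in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighbor correlation coefficient (*nCor*) orders $N$ observations along a short traveling salesman route through the space of $M$ predictors, and correlates each response with the next. We ask what the longer lags contain. Suppose that the predictors are i.i.d., atomless and have a finite fourth moment, and that $(\log N)/M$ has a positive finite limit. We prove that any fixed set of predictors, read along the greedy or the optimal route, behaves as a Markov chain whose kernel is a Schrödinger bridge. If the response has a finite fourth moment and depends on a fixed set of predictors, *nCor* converges to a value strictly below any nonzero $R^2$. Yet an explicit alternating sum over a slowly growing number of lags converges to $R^2$. For standard normal predictors, independent additive noise and the greedy route, we also treat regression functions of all $M$ predictors with bounded mean squared gradient. Their spherical harmonic component of degree $\ell$ is damped at lag $h$ by $(1-N^{-2/M})^{\ell h/2}$, so one route determines the variance explained by each degree.

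## Introduction

Association measures that need no fitted model are attractive when many relationships must be screened. Consider $N$ independent observations from

$$y=f(\mathbf x)+e,\qquad \mathbf x\in\mathbb R^M,\qquad E[e\mid \mathbf x]=0, \tag{1}$$

and let $R^2=\mathrm{Var}(f(\mathbf x))/\mathrm{Var}(y)$. Zhang (2020) proposed to reorder the sample along a short route, discard the predictors, and estimate $R^2$ by the lag-one correlation *nCor* of the reordered responses. That paper gives the limit $R^2$ for fixed $M$ and notes that the approximation deteriorates as $M$ grows.

Related statistics compare responses at adjacent ranks or nearest neighbors (Devroye et al. 2018; Chatterjee 2021; Azadkia and Chatterjee 2021). Bias can be reduced by extrapolating to distance zero, as in the Gamma test (Evans and Jones 2002) and lag regression (Tong and Wang 2005), or by a two-scale construction (Dobriban et al. 2026). The guarantees for these methods concern fixed dimension, where neighbors approach each other.

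Short routes are also used in two-sample and change-point testing (Biswas, Mukhopadhyay, and Ghosh 2014; Ghoshal et al. 2026). The latter work studies a lag-one correlation along a route, with asymptotics for fixed dimension or fixed sample size. It also finds that a greedy path is sensitive to changes of scale. For normal data with $M$ proportional to $\log N$, Chen (2026) determines the geometry of a point and its nearest neighbor, and shows that the neighbor has an atypically small norm. A route cannot behave in this way, because it uses each point once.

These results do not say whether the variance that *nCor* misses in high dimension is lost or is still present in the reordered responses. We answer this for i.i.d. atomless predictors with a finite fourth moment when $(\log N)/M\to\tau\in(0,\infty)$.

(i) Along the greedy route, and along every route that is computed from the distances and is no longer, any fixed set of predictors is asymptotically a Markov chain. Its kernel solves the information-constrained transport problem known from coding theory (Saldi, Linder, and Yüksel 2015; Bai, Wu, and Özgür 2020).

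(ii) If the response has a finite fourth moment and depends on a fixed set of predictors, the reordered responses alone yield a consistent estimator of $R^2$. The estimator does not need to know the relevant predictors, their law, or $\tau$.

(iii) For standard normal predictors, independent additive noise and the greedy route, $f$ may depend on all predictors, provided that its mean squared gradient stays bounded. The lags then separate the spherical harmonic degrees of $f$. The radial component is not damped at all, even when $M\gg\log N$.

Methods that keep the predictor values can estimate $R^2$ in other ways, for example by variable selection. Our subject is the information that survives reordering. The next two sections state the results, and worked examples follow. All proofs are in the supplementary material at the end.

## The route as a Markov chain

Throughout, the coordinates of $\mathbf x$ are i.i.d. with a fixed atomless law $\mu$ that has a finite fourth moment. This includes Zhang's uniform design. We write $\tau_N=(\log N)/M$.

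### Short routes

**Definition 1.** *A route is an ordering of the sample that is a measurable function of the Euclidean distance matrix of the predictors. The greedy route (Zhang's Algorithm 1) starts at the first observation and always moves to the nearest unvisited one. A route is short if its closed length is at most that of the greedy route.*

The optimal tour is short. Write $(X_k,Y_k)$ for the $k$-th observation on a route, with indices modulo $N$. Put $\lambda_k=\|X_k-X_{k+1}\|$, and let $\operatorname{avg}$ denote the average over $k=1,\dots,N$.

### The limiting kernel

With $I$ denoting mutual information, define

$$D(\tau)=\min\{E(A-B)^2:\ A\sim\mu,\ B\sim\mu,\ I(A;B)\le\tau\}. \tag{2}$$

**Lemma 1.** *Let $0<\tau<\infty$.*

*(i) Problem (2) has a unique minimizer $\pi_\tau$. Its mutual information is $\tau$, and its density with respect to $\mu\otimes\mu$ has the form $\exp\{\varphi(a)+\varphi(b)-\beta(a-b)^2\}$ with $\beta>0$.*

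*(ii) On compact subsets of $(0,\infty)$, $D$ is Lipschitz and $\beta$, $1/\beta$, $1/D$ and $\|\varphi\|_{L^2(\mu)}$ are bounded. The relative entropy $\mathrm{KL}(\pi_{\tau'}\|\pi_\tau)$ tends to $0$ as $\tau'\to\tau$.*

*(iii) Let $Z_0,Z_1,\dots\in\mathbb R^s$ have as coordinates $s$ independent stationary Markov chains with pair law $\pi_\tau$. The transition operator $K_\tau$ on $L^2(\mu^{\otimes s})$ is self-adjoint, and $0<\langle g,K_\tau g\rangle<\|g\|^2$ for every nonconstant $g$.*

The coupling $\pi_\tau$ is the Schrödinger bridge from $\mu$ to itself. For standard normal $\mu$, it is bivariate normal with correlation $\sqrt{1-e^{-2\tau}}$ (Bai, Wu, and Özgür 2020).

The next lemma adapts the counting method of Kleitman and Winston (1982). It will bound the number of long greedy steps.

**Lemma 2.** *Let $\mathcal R$ be a symmetric measurable relation on a probability space with measure $\nu$. Let $\alpha$ be the largest size of a subset of $N$ independent $\nu$-points that contains no related pair. Let $0<\delta\le1$, $\eta=(\delta/4\mathrm e)^2$ and $q\ge2/(\delta N)$. If $\nu^{\otimes2}(\mathcal R\cap F^2)\ge q$ whenever $\nu(F)\ge\eta$, then $E\alpha\le\delta N+N2^{-\delta N}$.*

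In the next two statements, $\tau_N$ lies in a compact subset of $(0,\infty)$, and $C$ depends only on this set and on $\mu$.

**Lemma 3.** *Every short route satisfies $|E\operatorname{avg}\lambda_k^2-MD(\tau_N)|\le CM^{5/6}$.*

**Theorem 1.** *Consider a short route, and let $X_k^{s}$ consist of the first $s$ coordinates of $X_k$. Let $(Z_j)$ be the chain of Lemma 1 with parameter $\tau_N$. For all $s\le M$, $h\ge1$ and measurable $g$ with $|g|\le1$,*

$$E\Big(\operatorname{avg}g(X_k^s,\dots,X_{k+h}^s)-Eg(Z_0,\dots,Z_h)\Big)^2\le C\sqrt{sh}\,M^{-1/12}. \tag{3}$$

## Correlogram based association measures

**Definition 2.** *The neighbor correlogram and its extrapolation of order $p$ are*

$$r_h=\frac{\operatorname{avg}Y_kY_{k+h}-\bar y^2}{\operatorname{avg}Y_k^2-\bar y^2},\qquad \widehat R^2_p=\sum_{h=1}^p(-1)^{h+1}\binom ph r_h. \tag{4}$$

The weights are those of iterated bias correction (compare Hall and Martin 1988). The statistics $r_1$ and *nCor* differ only in the treatment of the two endpoints. Their difference tends to zero in probability in all settings below, since $y^2$ is uniformly integrable there.

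### Responses that depend on a fixed set of predictors

**Theorem 2.** *Let $N\to\infty$ and $\tau_N\to\tau\in(0,\infty)$, and use any short route. Suppose that $(x_1,\dots,x_s,y)$ has a fixed law and is independent of the other predictors, with $Ey^4<\infty$ and $\mathrm{Var}(y)>0$. Let $\omega$ be the spectral measure of $K_\tau$ at $(f-Ef)/\sqrt{\mathrm{Var}(y)}$. It has total mass $R^2$ and is carried by $(0,1)$.*

*(i) For each fixed $h\ge1$,*

$$r_h\to\int t^h\,d\omega(t)\quad\text{in probability}. \tag{5}$$

*In particular, if $R^2>0$, the limit of nCor lies strictly between $0$ and $R^2$.*

*(ii) If $p\to\infty$ and $p=o(\log M)$, then $\widehat R_p^2\to R^2$ in probability.*

**Remark 1.** Consecutive points do not become close in this regime. Recovery is possible because a step of the route removes the noise entirely, while it only damps the signal. The polynomial $1-(1-t)^p$ behind (4) undoes the damping as $p$ grows.

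### Responses that depend on all predictors

Now let $\mathbf x$ be standard normal. Write $f-Ef=\sum_{\ell\ge0}f_\ell$, where $f_\ell$ is a spherical harmonic of degree $\ell$ on each sphere centered at the origin. Put $R^2_\ell=Ef_\ell^2/\mathrm{Var}(y)$. These shares sum to $R^2$, and $R_0^2$ is the share explained by $\|\mathbf x\|$. For multilinear $f$, $R^2_\ell$ is the share of the interactions of order $\ell$.

In this subsection we use the greedy route, and assume that $N,M\to\infty$ and $\tau_N\to\tau\in[0,\infty)$. Put $\rho=\sqrt{1-e^{-2\tau}}$, with the convention $0^0=1$.

**Lemma 4.** *For a uniformly random index $\kappa$ and fixed $h\ge1$, in probability,*

$$\|X_{\kappa+h}\|-\|X_\kappa\|\to0,\qquad \cos\angle(X_\kappa,X_{\kappa+h})\to\rho^h.$$

The first limit is not a consequence of norm concentration, since the norms of independent points differ by a quantity of order one.

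**Theorem 3.** *In this setting, let $e$ be independent of $\mathbf x$, with a fixed law of finite variance. Let $f\in C^1(\mathbb R^M)$ vary with $N$, subject to $E\|\nabla f\|^2\le C_0$ and $\mathrm{Var}(y)\ge1/C_0$.*

*(i) For each fixed $h\ge1$,*

$$r_h-\sum_{\ell\ge0}\rho^{\ell h}R^2_\ell\to0\quad\text{in probability}. \tag{6}$$

*(ii) If $\tau>0$, then $\lim_{p\to\infty}\limsup_NP(|\widehat R^2_p-R^2|>\varepsilon)=0$ for every $\varepsilon>0$.*

*(iii) If $\tau>0$, then for every $\ell$ and $\varepsilon>0$ there are finitely many coefficients $b_h$, depending only on $\rho,\ell,\varepsilon$, such that $P(|\sum_{h\ge1} b_hr_h-R_\ell^2|>\varepsilon)\to0$.*

**Remark 2.** When $M\gg\log N$, (6) reads $nCor-R_0^2\to0$. The greedy coefficient then measures exactly the dependence of the mean response on $\|\mathbf x\|$.

**Remark 3.** No fixed number $p$ of the limits in (6) determines $R^2$, even when $\tau>0$. By invertibility of a Vandermonde matrix, there are $c_1,\dots,c_{p+1}$ with $\sum|c_\ell|<1$, $\sum c_\ell\ne0$ and $\sum c_\ell\rho^{\ell h}=0$ for $1\le h\le p$. Using the terms $x_1\cdots x_\ell$ and normal noise, build one model with $R_\ell^2=c_\ell^+$ and another with $R_\ell^2=c_\ell^-$. They share their first $p$ limits but have different $R^2$.

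## Worked examples

Table 1 evaluates (6) for noise-free responses, so $R^2=1$ in every row. We take $\rho=1/2$, which corresponds to $M\approx6.95\log N$. The second function is Zhang's second example, here with normal predictors.

Table 1: Limits under the greedy route, computed from Theorem 3.

| $f$ | *nCor* | $\widehat R^2_4$ | $\widehat R^2_{16}$ |
|---|---|---|---|
| $x_1$ | 0.500 | 0.938 | 1.000 |
| $x_1x_2-0.7x_2x_3+3x_1x_2x_3$ | 0.143 | 0.452 | 0.897 |
| $M^{-1/2}\sum_i(-1)^ix_i^2$, $M$ even | 0.250 | 0.684 | 0.990 |
| $M^{-1/2}\sum_ix_i^2$ | 1.000 | 1.000 | 1.000 |

The last two functions have the same main effects up to sign, yet their *nCor* limits differ by a factor of four. The extrapolation removes this preference as $p$ grows.

## Conclusion

For the i.i.d. designs and response models above, with dimension proportional to $\log N$, reordering preserves $R^2$ although the first lag does not reveal it. The results are asymptotic. The proved rates are slow, and we make no claim about the best choice of $p$ in finite samples. Dependent predictors, and the analogue of Theorem 3 for the optimal tour, are not treated here.

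## Supplementary material: proofs

By translation, assume that $\mu$ has mean zero and variance $\sigma^2$. Put $\nu=\mu^{\otimes M}$. For vectors of any length $m$, put

$$\Phi(x)=\sum_i\varphi(x_i),\qquad J(x,x')=\Phi(x)+\Phi(x')-\beta\|x-x'\|^2,$$

so that $e^J$ is the density of $\pi_\tau^{\otimes m}$. Let $\kappa$ be a uniform index independent of the data. For every route and $1\le h<N$,

$$X_\kappa\sim\nu,\qquad \mathrm{law}(X_\kappa,X_{\kappa+h})\le N\,\nu\otimes\nu. \tag{7}$$

The first statement holds because a route is a permutation. The second follows by bounding the sum over route pairs by the sum over all ordered pairs of distinct observations.

### Proof of Lemma 1

*(i)* The couplings of $\mu$ with itself form a weakly compact convex set. On it, the cost $c(\pi)=E_\pi(A-B)^2$ and the information $I(\pi)$ are convex and lower semicontinuous. Hence (2) is attained, and $D$ is convex and nonincreasing.

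We have $D>0$, because the diagonal coupling of an atomless law has infinite information. Taking $A,B$ conditionally i.i.d. given the cell of a fine finite partition shows that $D(\tau)\to0$ as $\tau\to\infty$. So the subgradients of $D$ are negative, and on compact sets they are bounded away from $0$ and $-\infty$.

Let $-1/\beta$ be a subgradient at $\tau$. Every coupling of finite information satisfies

$$\beta c(\pi)+I(\pi)\ge\beta D(I(\pi))+I(\pi)\ge\beta D(\tau)+\tau.$$

Thus a minimizer of (2) has $I=\tau$ and minimizes $\beta c+I$. For a nonnegative cost in $L^1(\mu\otimes\mu)$, the latter problem has a unique solution. Its density is $\exp\{\varphi(a)+\psi(b)-\beta(a-b)^2\}$, with $\varphi,\psi\in L^1(\mu)$ unique up to opposite constants (Nutz 2021, Section 4). By symmetry we may take $\psi=\varphi$.

*(ii)* We have $2\int\varphi\,d\mu=\tau+\beta D\ge0$. The marginal condition reads $e^{-\varphi(a)}=\int e^{\varphi(b)-\beta(a-b)^2}d\mu(b)$, so Jensen's inequality gives $\varphi(a)\le\beta(a^2+\sigma^2)$. Consequently

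$$\varphi(a)\ge-J(a,b)^--\beta(b^2+\sigma^2).$$

Since $E_{\pi_\tau}e^{-J}=1$ and $\mu$ has a fourth moment, these two inequalities bound $\|\varphi\|_{L^2}$. Finally,

$$\mathrm{KL}(\pi_{\tau'}\|\pi_\tau)=\tau'-\tau+\beta\,(D(\tau')-D(\tau))\to0.$$

*(iii)* The kernel $e^J$ is symmetric and positive. Hence $\|g\|^2-\langle g,K_\tau g\rangle=\frac12E(g(Z_0)-g(Z_1))^2>0$ for nonconstant $g$. The Gaussian convolution identity gives

$$\langle g,K_\tau g\rangle=c_{\beta,s}\int_{\mathbb R^s}\Big(\int g(x)e^{\Phi(x)-2\beta\|x-u\|^2}d\mu^{\otimes s}(x)\Big)^2du$$

with $c_{\beta,s}>0$. Fubini's theorem applies because the same expression for $|g|$ is at most $\|g\|^2$. The Laplace transform of the signed measure $ge^{\Phi-2\beta\|x\|^2}\mu^{\otimes s}$ therefore converges absolutely almost everywhere, hence everywhere by convexity. If $\langle g,K_\tau g\rangle=0$, this transform vanishes, and so $g=0$. ∎

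### Proof of Lemma 2

For any measurable $F$, the set $L=\{x\in F:\nu(F\cap\mathcal R_x)<q\}$ has measure less than $\eta$, where $\mathcal R_x$ is the set of points related to $x$. Otherwise $L$ would violate the hypothesis.

Let $m=\lceil\delta N\rceil$, and expose independent points $\xi_1,\dots,\xi_m$. Let $F_0$ be the whole space and $F_j=F_{j-1}\setminus\mathcal R_{\xi_j}$. If no pair is related, then $\xi_j\in F_{j-1}$ for every $j$. At most $1/q\le m/2$ steps remove measure $q$ or more. At every other step, $\xi_j$ falls in a set that is determined by the past and has measure less than $\eta$.

Summing over the possible sets of such steps bounds the probability of no related pair by $2^m\eta^{m/2}$. Therefore

$$P(\alpha\ge m)\le\binom Nm2^m\eta^{m/2}\le(2\mathrm e\sqrt\eta/\delta)^m=2^{-m}.\qquad∎$$

### Proof of Lemma 3

We may assume that $M$ is large. Write $\tau=\tau_N$ and $a^2=MD(\tau)$. For any route,

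$$\lambda_k^2\le4M\sigma^2+W_k,\qquad EW_\kappa\le C\sqrt M, \tag{8}$$

where $W_k=2(\|X_k\|^2-M\sigma^2)^++2(\|X_{k+1}\|^2-M\sigma^2)^+$.

*The greedy route.* Let $\delta=AM^{-1/6}$, $\eta=(\delta/4\mathrm e)^2$ and $\tau'=\tau-2\delta$. Let $\Pi'=\pi_{\tau'}^{\otimes M}$, with density $e^{J'}$. Define

$$\mathcal R=\{(x,x'):\|x-x'\|^2\le M(D(\tau')+\delta)\}.$$

By Chebyshev's inequality and Lemma 1(ii), the set $\mathcal R\cap\{J'\le M(\tau'+\delta)\}$ has $\Pi'$-measure at least $1-C/(M\delta^2)$. This is at least $1-\eta^2/2$ if the constant $A$ is large enough.

The transition operator of $\Pi'$ is positive semidefinite and fixes constants, so $\Pi'(F^2)\ge\nu(F)^2$. For $\nu(F)\ge\eta$ we obtain

$$\nu^{\otimes2}(\mathcal R\cap F^2)\ge\tfrac12\eta^2e^{-M(\tau'+\delta)}=\frac{\eta^2e^{M\delta}}{2N}\ge\frac2{\delta N}.$$

Thus Lemma 2 applies.

Call a step long if its endpoints are not related. The greedy rule gives $\lambda_k\le\|X_k-X_l\|$ for $k<l\le N$, as in Rosenkrantz, Stearns, and Lewis (1977). So the starting points of the long steps, other than the closing step, contain no related pair. The expected fraction of long steps is therefore at most $\delta+2^{-\delta N}+1/N\le2\delta$. By (8),

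$$E\lambda_\kappa^2\le M(D(\tau')+\delta)+8\delta M\sigma^2+C\sqrt M\le a^2+CM^{5/6}.$$

*Any short route.* By the definition of a short route and the last display, $E\lambda_\kappa\le a+CM^{1/3}$. By (7), $Ee^{J(X_\kappa,X_{\kappa+1})}\le N$, so $E(J-\log N)^+\le1$. Moreover,

$$J-\log N=(\Phi(X_\kappa)-E\Phi)+(\Phi(X_{\kappa+1})-E\Phi)+\beta(a^2-\lambda_\kappa^2). \tag{9}$$

Since $\mathrm{Var}(\Phi)\le CM$, it follows that $E(a^2-\lambda_\kappa^2)^+\le C\sqrt M$. This proves the lower bound. It also gives $E(a-\lambda_\kappa)^+\le C$, and hence $E(\lambda_\kappa-a)^+\le CM^{1/3}$. Finally, (8) yields

$$\lambda_\kappa^2\le\min(\lambda_\kappa,2\sigma\sqrt M)^2+W_\kappa\le a^2+(2\sigma\sqrt M+a)(\lambda_\kappa-a)^++W_\kappa.$$

Taking expectations proves the upper bound. ∎

### Proof of Theorem 1

The left side of (3) is at most $4$. We may therefore assume that $M$ is large and $sh\le M^{1/6}$, so that $N\ge4h+2$.

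Choose $(k,k')$ uniformly among the $N(N-2h-1)$ pairs for which the windows $(X_k,\dots,X_{k+h})$ and $(X_{k'},\dots,X_{k'+h})$ are disjoint. Each of $k,k'$ is uniform. Let $Q$ be the joint law of the two windows. Summing over all tuples of distinct observations, as in (7), gives

$$Q\le2N^{2h}\,\nu^{\otimes(2h+2)}.$$

Let $P$ be the law of two independent windows of the $M$-dimensional chain with parameter $\tau_N$. Its log-density is the sum of $J$ over the $2h$ steps. By (9) and Lemma 3,

$$\begin{aligned}\mathrm{KL}(Q\|P)&\le\log2+2h\big(\log N-EJ(X_\kappa,X_{\kappa+1})\big)\\&=\log2+2h\beta\,\big(E\lambda_\kappa^2-MD(\tau_N)\big)\le ChM^{5/6}.\end{aligned}$$

The measure $P$ is a product over the $M$ coordinates. Hence the relative entropies of the marginals on disjoint groups of coordinates sum to at most $\mathrm{KL}(Q\|P)$. The measure $Q$ is invariant under permutations of the coordinates, because the route depends only on distances.

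Using $\lfloor M/s\rfloor$ groups, we find that the marginal on the first $s$ coordinates has relative entropy at most $CshM^{-1/6}$. By Pinsker's inequality, its total variation distance from the corresponding marginal of $P$ is at most $C\sqrt{sh}\,M^{-1/12}$.

Now expand the square in (3) as an average, over pairs of windows, of products of centered values of $g$. Each product is bounded by $4$. Overlapping pairs contribute at most $4(2h+1)/N$. For disjoint pairs the product has mean zero under $P$, so the total variation bound applies. ∎

### Proof of Theorem 2

Normalize so that $Ey=0$ and $\mathrm{Var}(y)=1$. By Lemma 1(iii), $K_\tau$ has spectrum in $[0,1]$, is injective, and fixes only constants. So $\omega$ has mass $\|f\|^2=R^2$ and has no atom at $0$ or $1$.

Put $c_h=\operatorname{avg}Y_kY_{k+h}$ and $K_N=K_{\tau_N}$. We first show that, for large $N$ and $1\le h\le M$,

$$E|c_h-\langle f,K_N^hf\rangle|\le ChM^{-1/72}, \tag{10}$$

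where $C$ may now also depend on $s$ and $Ey^4$.

Given all predictors, the route is fixed and the errors are independent and centered. Each of the three averages in $c_h$ that contain an error therefore has orthogonal terms. By the Cauchy–Schwarz inequality and $Ey^4<\infty$, each has second moment $O(1/N)$.

Clip $f$ to $[-L,L]$. This changes $f$ by at most $C/L$ in $L^2$. Since all one-point marginals are exact, it changes both $\operatorname{avg}f(X_k)f(X_{k+h})$ and $\langle f,K_N^hf\rangle$ by at most $C/L$ in $L^1$. For the clipped function, Theorem 1 bounds the difference by $CL^2h^{1/4}M^{-1/24}$. Taking $L=M^{1/72}$ gives (10).

For fixed $h$, the laws of $(Z_0,\dots,Z_h)$ at $\tau_N$ and at $\tau$ have relative entropy $sh\,\mathrm{KL}(\pi_{\tau_N}\|\pi_\tau)\to0$. Pinsker's inequality and clipping give $\langle f,K_N^hf\rangle\to\langle f,K_\tau^hf\rangle$. Since $\bar y\to0$ and $c_0\to1$, part (i) follows.

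For (ii), let $a_h=(-1)^{h+1}\binom ph$. Then $\sum_{h=1}^p a_ht^h=1-(1-t)^p$. In particular $\sum a_h=1$, so

$$\widehat R_p^2=\frac{\sum a_hc_h-\bar y^2}{c_0-\bar y^2}.$$

By (10), $\sum a_hc_h$ differs from $R^2-\langle f,(\mathrm{Id}-K_N)^pf\rangle$ by at most $Cp2^pM^{-1/72}\to0$ in $L^1$. Since $0\le K_N\le\mathrm{Id}$, for every fixed $m$ and all large $N$,

$$0\le\langle f,(\mathrm{Id}-K_N)^pf\rangle\le\langle f,(\mathrm{Id}-K_N)^mf\rangle\to\int(1-t)^m\,d\omega.$$

The last integral tends to $\omega(\{0\})=0$ as $m\to\infty$. ∎

### Two facts about the sphere

Let $P_\ell$ be the projection onto spherical harmonics of degree $\ell$, and let $G_\ell$ be the Gegenbauer polynomial with $G_\ell(1)=1$. For a uniform rotation $O$ and unit vectors $\theta,\theta'$,

$$E\,F(O\theta)F'(O\theta')=\sum_\ell G_\ell(\theta\cdot\theta')\langle P_\ell F,P_\ell F'\rangle. \tag{11}$$

Also $G_\ell(t)=E(t+\mathrm i\sqrt{1-t^2}\,V)^\ell$, where $V$ is one coordinate of a uniform point on $S^{M-2}$ (Atkinson and Han 2012, Chapter 2). For fixed $t_0<1$, this implies

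$$\sup_{\ell\ge0,\ |t|\le t_0}|G_\ell(t)-t^\ell|\le C/\sqrt M. \tag{12}$$

Indeed, when $|V|\le1/2$, both $t$ and $t+\mathrm i\sqrt{1-t^2}V$ have modulus at most some $b=b(t_0)<1$. Their $\ell$-th powers then differ by at most $\ell b^{\ell-1}|V|\le C|V|$. Otherwise they differ by at most $2\le4|V|$. Finally, $EV^2=1/(M-1)$.

### Proof of Lemma 4

*The critical angle.* The cosine between two independent directions has density proportional to $(1-t^2)^{(M-3)/2}$. Let $T$ be its upper tail, and define $t_N$ by $T(t_N)=1/N$. Since $M^{-1}\log T(t)\to\frac12\log(1-t^2)$ on $(0,1)$, we have $t_N\to\rho$. Since $\sqrt M$ times the cosine is asymptotically normal, $\sqrt Mt_N\to\infty$.

The logarithmic derivative of the density gives $T(t+b)\le e^{-(M-3)tb}T(t)$ for $t,b>0$. Hence, for fixed $\varepsilon\in(0,1)$,

$$NT(t_N+\varepsilon/\sqrt M)\to0,\qquad NT(t_N-\varepsilon/\sqrt M)\to\infty. \tag{13}$$

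Call two directions related if their cosine lies in $[t_N-\varepsilon/\sqrt M,\,t_N]$. This relation has probability $w$ with $Nw\to\infty$. By (11) and (12), the related pairs inside any set of directions of measure at least $\eta$ have measure at least $w(\eta^2-C/\sqrt M)$. Lemma 2 therefore applies for every fixed $\delta$, and gives $E\alpha=o(N)$ for the sample directions.

*Norms.* Put $u_k=\|X_k\|-\sqrt M$, so that $Eu_\kappa^2\le2$. Fix $A>0$. Consider two points with norms $\sqrt M+u$ and $\sqrt M+u'$ and cosine $t_N+v/\sqrt M$, where $|u|,|u'|\le A$ and $|v|\le1$. Their squared distance is

$$2M(1-t_N)+2\sqrt M\,[(1-t_N)(u+u')-v]+O_A(1). \tag{14}$$

Call $k<N$ bad if $|u_k|\le A$ and

$$\lambda_k^2>2M(1-t_N)+2\sqrt M\,[2(1-t_N)u_k+3\varepsilon].$$

Suppose that $k<l$ are bad, $|u_k-u_l|\le\varepsilon$, and their directions are related. Then $\lambda_k\le\|X_k-X_l\|$ and (14) contradict the badness of $k$ for large $M$. Splitting $[-A,A]$ into intervals of length at most $\varepsilon$ shows that at most $(2A/\varepsilon+1)\alpha$ indices are bad.

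By (7) and (13), the following all hold with probability at least $1-4/A^2-o(1)$:

- $\kappa<N$ and $\kappa$ is not bad;
- $|u_\kappa|,|u_{\kappa+1}|\le A$;
- the cosine at step $\kappa$ is at most $t_N+\varepsilon/\sqrt M$.

On this event, (14) with $v=\varepsilon$ bounds $\lambda_\kappa^2$ from below. Comparing with the upper bound for an index that is not bad gives

$$(1-t_N)(u_{\kappa+1}-u_\kappa)\le4\varepsilon+o(1).$$

As $A$ and $\varepsilon$ are arbitrary, $(u_{\kappa+1}-u_\kappa)^+\to0$ in probability, and in $L^1$ by the second moment bound. But $u_{\kappa+1}$ and $u_\kappa$ have the same law, so

$$E|u_{\kappa+1}-u_\kappa|=2E(u_{\kappa+1}-u_\kappa)^+\to0.$$

The triangle inequality extends this to lag $h$.

*Angles.* If $\tau=0$, then (7) bounds the probability that the absolute cosine exceeds $\varepsilon$ by $2NT(\varepsilon)\to0$.

If $\tau>0$, let $U_i$ be the product of the $i$-th coordinates of $X_\kappa$ and $X_{\kappa+h}$. All moments of $U_i$ are bounded, since the marginals are normal. Theorem 1 with $s=2$, together with truncation, gives $EU_1\to\rho^h$ and $EU_1U_2\to\rho^{2h}$. By exchangeability, $M^{-1}\sum_iU_i\to\rho^h$ in $L^2$. Both norms are $\sqrt M+O_P(1)$, so the claim follows. ∎

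### Proof of Theorem 3

*(i) Reduction.* Take $Ef=0$. The Gaussian Poincaré and logarithmic Sobolev inequalities (Gross 1975) give $Ef^2\le C_0$ and $E[f^2\log(f^2/Ef^2)]\le2C_0$. So the variables $f^2$ are uniformly integrable. Hence $\bar y\to0$ and $\operatorname{avg}Y_k^2-\mathrm{Var}(y)\to0$ in probability. The averages in $\operatorname{avg}Y_kY_{k+h}$ that contain $e$ have second moment $O(1/N)$. It remains to prove

$$\operatorname{avg}f(X_k)f(X_{k+h})-\sum_\ell\rho^{\ell h}E(P_\ell f)^2\to0 \tag{15}$$

in probability, where $P_\ell$ acts on each sphere.

Replacing $f$ by $L\tanh(f/L)$ does not increase the gradient. By uniform integrability, it changes both terms of (15) by an amount that tends to zero in $L^1$ as $L\to\infty$, uniformly in $N$. It therefore suffices to prove (15) for $|f|\le L$, without assuming mean zero.

*Concentration.* For an independent uniform $O\in SO(M)$, let $H(O)=\operatorname{avg}f(OX_k)f(OX_{k+h})$. A rotation preserves the law of the sample and leaves the route unchanged. So $H(O)$ has the law of the average in (15).

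The gradient of $H$ in the matrix entries is $\operatorname{avg}v_k\nabla f(OX_k)X_k^{\top}$, with $|v_k|\le2L$. If $\mathbb X$ is the $N\times M$ data matrix, then

$$\|\nabla H\|_{HS}^2\le\frac{4L^2}{N}\,\|\mathbb X\|_{op}^2\,\operatorname{avg}\|\nabla f(OX_k)\|^2.$$

With probability tending to one, $\|\mathbb X\|_{op}^2\le8(N+M)$ (Davidson and Szarek 2001). The Poincaré inequality on $SO(M)$ states that $\mathrm{Var}_OH\le(C/M)E_O\|\nabla H\|^2_{HS}$ (Meckes 2019, Chapter 5). The expectation of $\mathrm{Var}_OH$ on that event is therefore $O(1/M+1/N)$, and $H-E_OH\to0$ in probability.

*The rotational mean.* Let $F_u(\theta)=f((\sqrt M+u)\theta)$. By (11),

$$E_OH=\operatorname{avg}\sum_\ell G_\ell\big(\cos\angle(X_k,X_{k+h})\big)\langle P_\ell F_{u_k},P_\ell F_{u_{k+h}}\rangle.$$

Here $|G_\ell|\le1$, and the absolute values of the inner products sum to at most $L^2$. By (12) and Lemma 4, we may replace each $G_\ell$ factor by $\rho^{\ell h}$, with a total error tending to zero in $L^1$.

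On any fixed interval $[-A,A]$, the density of $\|\mathbf x\|-\sqrt M$ is bounded below for large $M$. So for $u,u'$ in this interval,

$$\|F_u-F_{u'}\|^2\le|u-u'|\int_{-A}^A\|\partial_vF_v\|^2dv\le C_AC_0|u-u'|.$$

By Lemma 4 and tightness of $u_\kappa$, we may therefore also replace $F_{u_{k+h}}$ by $F_{u_k}$. What remains is $\operatorname{avg}\sum_\ell\rho^{\ell h}\|P_\ell F_{u_k}\|^2$. This does not depend on the route. It is an average of i.i.d. variables in $[0,L^2]$ whose mean is the sum in (15). This proves (i).

*(ii)* By (i), for fixed $p$,

$$R^2-\widehat R^2_p=\sum_\ell(1-\rho^\ell)^pR_\ell^2+o_P(1).$$

For any $m\ge1$, the sum lies between $0$ and $(1-\rho^m)^p+\sum_{\ell>m}R_\ell^2$.

On the sphere of radius $r$, the negative Laplacian has eigenvalue $\ell(\ell+M-2)/r^2$ in degree $\ell$. This is at least $m/2$ when $\ell>m$ and $r^2\le2M$. Thus

$$\sum_{\ell>m}Ef_\ell^2\le\frac{2C_0}m+E\big[f^2;\ \|\mathbf x\|^2>2M\big]=\frac{2C_0}m+o(1),$$

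by uniform integrability. Let $N$, then $p$, then $m$ tend to infinity.

*(iii)* The indicator of the point $\rho^\ell$ is continuous on the compact set $\{0\}\cup\{\rho^j:j\ge0\}$ and vanishes at $0$. By the Weierstrass theorem, some polynomial $\sum_{h\ge1}b_ht^h$ approximates it within $\varepsilon/2$ on this set. Since $\sum_jR_j^2\le1$, the claim follows from (i). ∎
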